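# Formation control for steadily moving agents with local measurements: sensing conditions on directed graphs in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents in $\mathbb R^d$ that must hold a prescribed shape while the shape performs a prescribed steady rigid motion. Each agent measures only the current relative positions of its neighbors in a directed graph. The agents share a handedness, but have no memory, communication or reference direction. For almost every motion, we prove that a generic shape can be locally exponentially stabilized if and only if every agent has at least $d-1$ neighbors and the graph has a directed spanning tree. If targets move with the formation, the second condition becomes reachability from the targets. Graph rigidity is therefore not needed. With targets, we also give a sufficient connectivity condition for every nonzero steady motion, and prove it necessary for $d\le3$. In the plane, an explicit law with one neighbor per agent converges globally, provided no agent's desired position is directly ahead of its neighbor. The stabilization results persist under sufficiently fast sampling.

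## I. Introduction

Robots without a compass can observe each other only in their own frames. A basic question is who must measure whom for such a team to hold a shape.

For formations at rest, the known answers ask for more than a spanning tree. Distance-based laws need a rigid graph [2], [3], and with directed sensing their stability also depends on the orientation and the shape [4]. Affine formation control needs a $(d+1)$-rooted graph [5]. Sparser graphs suffice if the agents keep internal states and exchange messages, either to estimate a common orientation [6] or to coordinate angles along an undirected planar tree [7], [8].

Moving formations behave differently. Cyclic pursuit [9], constant bearing pursuit [10] and virtual trailers [11] produce definite shapes with one neighbor per agent, for particular laws and graphs. Wang, Li, Xia, Sun and Xie [1] treat arbitrary planar patterns rotating around a target, using line-of-sight frames and a spanning tree. However, every agent in [1] also measures the target, and a tree together with these links is already rigid.

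This paper determines how much sensing a moving formation needs when the laws are memoryless. There are three contributions.

1. For almost every steady motion in every dimension, we characterize the directed graphs on which a generic shape is locally exponentially stabilizable, with or without targets. This covers all nonzero planar motions and all spatial motions with nonzero angular velocity (Theorem 1).
2. With targets, we give a sufficient condition for all remaining nonzero motions. For $d\le3$ this completes the classification. In particular, straight flight in space is stabilizable exactly when each agent is reached by two paths that start at distinct targets and meet only at that agent (Theorem 1).
3. In the plane, we obtain global convergence to a rotating pattern with only one agent measuring the target, under an explicit geometric condition (Theorem 2). Both designs have sampled-data versions (Theorem 3).

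The proof uses displacements along the direction of travel as a fast consensus channel. This channel makes one scalar signal available to a whole strongly connected component, which turns decentralized static feedback into ordinary pole placement. We borrow the notion of fixed modes from [12], the use of generic local gains to obtain observability from [13], and the idea of placing poles near a degenerate high-gain controller from [14]. Lemma 4(a) adapts the method of [15], in which weights are chosen before positions.

Section II states the problem and collects preliminaries. Section III treats continuous time and Section IV treats sampled data. Section V gives examples, and Section VI concludes.

*Notation.* $\mathbf 1$ is the all-ones vector and $\mathrm i=\sqrt{-1}$. A statement holds for *generic* data if it holds outside the zero set of some nonzero polynomial.

## II. Problem formulation and preliminaries

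### A. Problem formulation

Let $d\ge2$. The nodes of a directed graph $\mathbb G$ are a finite set $\mathcal V$ of agents and a finite, possibly empty, set $\mathcal T$ of targets. An edge $(j,i)$ means that agent $i$ measures node $j\ne i$. Write $\mathcal N_i$ for the neighbors of $i$, and call $\mathcal S_i=\mathcal N_i\cup\{i\}$ its *view*. For $\mathcal A\subseteq\mathcal V$, let
$$\partial\mathcal A=\Big(\bigcup_{i\in\mathcal A}\mathcal N_i\Big)\setminus\mathcal A .$$
A set $\mathcal F\subseteq\mathcal V$ is *$k$-anchored* if $|\partial\mathcal A|\ge k$ for every nonempty $\mathcal A\subseteq\mathcal F$. Thus $\mathcal F$ is 1-anchored exactly when all its agents are reachable from outside $\mathcal F$.

**Definition 1 (Local law).** The agents obey
$$\dot p_i=u_i\big((p_j-p_i)_{j\in\mathcal N_i}\big),\qquad p_i\in\mathbb R^d .$$
The law is *local* if $u_i((Qz_j)_j)=Qu_i((z_j)_j)$ for all $Q\in SO(d)$.

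A local law can be evaluated in any right-handed frame.

A *steady motion* is the flow $\phi_t$ of a field $\xi(p)=\Omega p+b$ with $\Omega^T=-\Omega$. We assume $\xi\ne0$ throughout. Given a configuration $q=(q_j)$ of all nodes, the desired trajectories are $\phi_t(q_j)$, and the targets follow theirs. Put $v_j=\xi(q_j)$. In the coordinates $\tilde p_j=\phi_{-t}(p_j)$, the targets are at rest and
$$\dot{\tilde p}_i=u_i(\tilde p)-\xi(\tilde p_i).\tag{1}$$

**Definition 2 (Stabilizable formation).** The pair $(q,\xi)$ is *stabilizable* on $\mathbb G$ if there are $C^1$ local laws with $u_i(q)=v_i$ such that:

- if $\mathcal T\ne\emptyset$, the equilibrium $q$ of (1) is locally exponentially stable;
- if $\mathcal T=\emptyset$, the set of rotated and translated copies of $q$ is locally exponentially stable.

The laws are designed offline and may depend on $\mathbb G$, $q$ and $\xi$.

The motion enters our conditions through two numbers,
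$$m=\max_p\ \dim\operatorname{span}\{\xi(p),\Omega\xi(p),\Omega^2\xi(p),\dots\},\qquad \nu=\max\{1,d-m\}.$$
Here $m$ is the affine dimension of a generic trajectory. We have $\nu=1$ whenever $\Omega$ has distinct eigenvalues, and hence for almost every $\xi$. In the plane $\nu$ is always 1. In $\mathbb R^3$, $\nu=1$ if $\Omega\neq0$, and $\nu=2$ for a translation.

### B. Preliminaries

The first two lemmas are known.

**Lemma 1 ([16]).** Fix the off-diagonal entries of a complex $n\times n$ matrix. Every monic polynomial of degree $n$ is then its characteristic polynomial for only finitely many diagonals.

**Lemma 2 ([17, Ch. II]).** Let zero be a semisimple eigenvalue of $A_0$ with spectral projection $\Pi$, and let all other eigenvalues have negative real part. As $g\to\infty$, exactly $\operatorname{rank}\Pi$ eigenvalues of $gA_0+A_1+O(1/g)$ converge to those of $\Pi A_1|_{\operatorname{im}\Pi}$. The real parts of the others tend to $-\infty$.

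The next lemma is a standard consequence of submodularity.

**Lemma 3.** Let $\mathcal F$ be $k$-anchored, and let each of its agents have at least $r\ge k$ neighbors. Then edges can be deleted so that each has exactly $r$ neighbors and $\mathcal F$ remains $k$-anchored.

*Proof.* Call a nonempty $\mathcal A\subseteq\mathcal F$ tight if $|\partial\mathcal A|=k$. The function $|\partial\mathcal A|=|\bigcup_{i\in\mathcal A}\mathcal S_i|-|\mathcal A|$ is submodular, so the tight sets containing an agent $i$ are closed under intersection. If $i$ has more than $k$ neighbors, some neighbor $j$ therefore lies in all these sets. Deleting $(j,i)$ lowers $|\partial\mathcal A|$ by at most one, and only for sets that are not tight. ∎

We also need a result on interpolation matrices. Let $1\le\bar m\le r$, and let $\kappa_0,\dots,\kappa_{\bar m-1}$ be nonzero. Define a nilpotent matrix $J$ acting on rows $Y=(Y_0,\dots,Y_r)$ by
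$$(YJ)_l=\kappa_{l-1}Y_{l-1}\quad(1\le l\le\bar m),\qquad (YJ)_l=0\quad\text{otherwise}.$$
Suppose each agent of $\mathcal F$ has exactly $r$ neighbors. Give each node a generic row $Y_j=(1,Y_{j1},\dots,Y_{jr})$. The rows of each view form a basis, so
$$Y_iJ=\sum_{j\in\mathcal S_i}D_{ij}Y_j,\qquad i\in\mathcal F,\tag{2}$$
determines a matrix $D$ with $D_{ij}=0$ for $j\notin\mathcal S_i$. Put $D_{\mathcal F}=(D_{ij})_{i,j\in\mathcal F}$.

**Lemma 4.**

(a) If $\mathcal F$ is $k$-anchored with $k=r+1-\bar m$, then $D_{\mathcal F}$ is invertible.

(b) Suppose $\bar m=r$, $\partial\mathcal F=\emptyset$, and $\mathcal F\setminus\{i_0\}$ is 1-anchored for some $i_0$. Then zero is an eigenvalue of $D_{\mathcal F}$ of algebraic multiplicity exactly $r+1$.

*Proof.* Rescaling the rows $Y_j$ conjugates $D_{\mathcal F}$ by a diagonal matrix. We may thus drop the normalization $Y_{j0}=1$ and work over $\mathbb C$.

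(a) Choose first a matrix $D$ with the allowed pattern and with $D_{\mathcal F}$ invertible, together with the rows $Y_j$ for $j\notin\mathcal F$. Since $J$ is nilpotent, the Sylvester equation (2) determines the other rows as rational functions of these data. It suffices to find data for which every view is a basis. The data range over a Zariski open subset of a vector space, so we may treat one view $\mathcal S_i$ at a time.

There are $k$ disjoint paths from outside $\mathcal F$ to $\mathcal S_i$, with trivial paths allowed. Otherwise Menger's theorem gives a separating set $X$ with $|X|<k$. The nodes that reach $\mathcal S_i$ while avoiding $X$ would then form a nonempty subset of $\mathcal F$ with boundary in $X$, which is impossible.

Shorten the paths so that only their first nodes are outside $\mathcal F$ and only their last nodes are in $\mathcal S_i$. Extend them to a spanning forest whose roots are the nodes outside $\mathcal F$. Give every root a row with zeroth entry 1. For an agent $j$ with parent $j^-$, put
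$$Y_j=Y_{j^-}(I-\tau_jJ)^{-1}=\sum_{l\ge0}\tau_j^l\,Y_{j^-}J^l,\qquad\tau_j\ne0.\tag{3}$$
Then $Y_jJ=(Y_j-Y_{j^-})/\tau_j$, so (2) holds with a triangular invertible $D_{\mathcal F}$.

Let $\mathcal I$ be the row space of $J$, which has codimension $k$. Choose the rows at the starts of the $k$ paths to be a basis modulo $\mathcal I$. By (3), so are the rows at their ends.

Now visit the remaining nodes, parents before children. On reaching a node $j\in\mathcal S_i$, let $E$ be the span of the rows already chosen in $\mathcal S_i$. This is a proper subspace and $E+\mathcal I$ is the whole space, so $\mathcal I\not\subseteq E$. If $j$ is a root, choose $Y_j\notin E$ directly. Otherwise the rows $Y_{j^-}J^l$, $l\ge1$, span $\mathcal I$, because $Y_{j^-}$ has zeroth entry 1. Hence $Y_j\notin E$ for a suitable $\tau_j$. This makes the view a basis.

(b) Let $n=|\mathcal F|$, and write (2) as $DY=YJ$ with $Y$ of size $n\times(r+1)$. The columns of $Y$ show that the multiplicity is at least $r+1$.

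By (a), applied to $\mathcal F\setminus\{i_0\}$, we have $\dim\ker D=1$. The map $Y\mapsto D$ acts between spaces of dimension $n(r+1)$. Given $D$, the matrix $Y$ is determined by its last column, which lies in $\ker D^{r+1}$. The generic fibers therefore have dimension at most $r+1$, and the image has codimension at most $r+1$. By Lemma 1, the matrices with the allowed pattern and multiplicity at least $r+2$ have codimension at least $r+2$. They cannot contain the image. ∎

## III. Control law in local frame

### A. Controller design

Until Theorem 1, assume that every agent has exactly $d-1$ neighbors and that one of the following holds:

- **(T)** $\mathcal T\neq\emptyset$ and $\mathcal V$ is $\nu$-anchored.
- **(L)** $\mathcal T=\emptyset$, $\nu=1$, and $\mathbb G$ has a directed spanning tree.

Agent $i$ orthonormalizes its $d-1$ relative positions and completes them to a frame $Q_i(p)\in SO(d)$. For $d=2$ this is a line-of-sight frame, as in [1]. Let $\delta_i(p)$ list the errors $\frac12(|p_j-p_k|^2-|q_j-q_k|^2)$ over the pairs in $\mathcal S_i$. We use
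$$u_i=Q_i(p)Q_i(q)^T\big(v_i+K_i\delta_i(p)\big).\tag{4}$$
Multiplying by a cutoff function of $\delta_i$ makes this a smooth local law on the whole space. It remains to choose the constant matrices $K_i$.

### B. Closed-loop dynamics

Let $\dot x=Mx$ be the linearization of (1) at $q$. We regard its block row $M_i$ as a map of $(x_j)_{j\in\mathcal S_i}$, and set $x_j=0$ for targets when forming $M$. For a rigid field $\eta(p)=\Theta p+a$, with $\Theta^T=-\Theta$, put
$$\eta'(p)=\Theta\xi(p)-\Omega\eta(p).$$
Note that $\xi'=0$. Differentiating the identity in Definition 1 shows that every $C^1$ local law with $u_i(q)=v_i$ satisfies
$$M_i\,\eta(q)=\eta'(q_i)\quad\text{for all rigid }\eta.\tag{5}$$

Conversely, (4) realizes every solution $M_i$ of (5). Indeed, the differential of $\delta_i$ consists of the functionals
$$R_{jk}(x)=\langle q_k-q_j,\,x_k-x_j\rangle .$$
On an affinely independent view, their common kernel consists exactly of the rigid displacements. Two solutions of (5) thus differ by a choice of $K_i$.

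**Lateral operators.** Let $W_j=\mathbb R^d/\mathbb Rv_j$, and write $y_j=[x_j]$ for the class of $x_j$. Put
$$\mu_{jk}=\langle q_k-q_j,v_j\rangle=\langle q_k-q_j,v_k\rangle=\langle q_k,\Omega q_j\rangle+\langle q_k-q_j,b\rangle .$$
If $x_j=\theta_jv_j$ for all $j$, then $R_{jk}(x)=\mu_{jk}(\theta_k-\theta_j)$.

Call $q$ *regular* if all views are affinely independent and at most one of the $\mu_{jk}$, $j<k$, vanishes. For $d=2$ we require that none vanishes. These notions extend bilinearly to complex $q$.

At a regular $q$, every $v_j$ is nonzero. Suppose a rigid field satisfies $\eta(q_j)=\theta_jv_j$ on a view. Then the $\theta_j$ share a common value $\theta$. The field $\eta-\theta\xi$ vanishes at $d$ affinely independent points, so its skew part has rank at most one, and the field is zero. Hence $\eta'=0$.

It follows that $\eta'(q_i)$ is a linear function of the classes $[\eta(q_j)]$, $j\in\mathcal S_i$. In particular, there are linear maps $H_i:\bigoplus_{j\in\mathcal S_i}W_j\to W_i$ with
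$$H_i[\eta(q)]=[\eta'(q_i)]\quad\text{for all rigid }\eta.\tag{6}$$
We call any such $H=(H_i)$ a *lateral operator*. The linear system (6) has constant rank on regular configurations. Every lateral operator therefore extends continuously to nearby values of $q$ and $b$.

Let $\mathcal C_i$ be the space of functionals on $\bigoplus_{j\in\mathcal S_i}W_j$ that vanish on all $[\eta(q)]$. Each row of $H_i$ can be changed freely by an element of $\mathcal C_i$.

**Components.** Fix a strongly connected component $\mathcal F$ of agents. It is *driven* if $\partial\mathcal F\ne\emptyset$, and *closed* otherwise. Under (T) all components are driven, and under (L) exactly one is closed. Driven components are $\nu$-anchored in both cases.

For a driven component, set $x_j=0$ outside $\mathcal F$ and let $\mathcal W=\bigoplus_{i\in\mathcal F}W_i$. For a closed one, let $\mathcal W$ be this sum modulo the vectors $[\eta(q)]$. In both cases $H$ acts on $\mathcal W$.

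**Gain structure.** For generic real $q$, identify $W_j$ with $v_j^\perp$ and write $x_j=\theta_jv_j+y_j$. The functional $\ell_{jk}=R_{jk}/\mu_{jk}$ equals $\theta_k-\theta_j$ plus a functional of $y$. Let $P_i$ be a functional of the $y_j$, $j\in\mathcal S_i$, that maps $[\eta(q)]$ to the $\theta$-component of $\eta'(q_i)$. We choose $M_i$ as follows:
$$\begin{aligned}
\dot\theta_i&=P_iy+g\sigma_i,\qquad \dot y_i=H_iy+k_i\sigma_i,\\
\sigma_i&=\sum_{j\in\mathcal N_i\cap\mathcal F}\ell_{ij}(x)+c_i(y)+\frac\gamma g\sum_{j\in\mathcal N_i\setminus\mathcal F}\ell_{ij}(x).
\end{aligned}\tag{7}$$
Here $c_i\in\mathcal C_i$, $k_i\in W_i$, $\gamma\in\mathbb R$ and $g>0$. Since $\sigma_i$ vanishes on rigid displacements, (5) holds.

Let $L$ be the unweighted Laplacian of the graph induced on $\mathcal F$, and let $B=\operatorname{diag}(|\mathcal N_i\setminus\mathcal F|)$. Then
$$\sigma=-(L+\gamma B/g)\theta+(\Gamma+\Gamma_1/g)y\tag{8}$$
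with $\Gamma,\Gamma_1$ independent of $g$. Let $\pi$ be the positive row vector with $\pi L=0$ and $\pi\mathbf 1=1$. The signal that the agents will share is built from
$$c=\pi\Gamma=\sum_{i\in\mathcal F}\pi_i\Big(\sum_{j\in\mathcal N_i\cap\mathcal F}\ell_{ij}+c_i\Big),\tag{9}$$
which is a functional on $\mathcal W$.

### C. Analysis of convergence

Our aim is to make $(H,c)$ observable. We begin with tightly clustered configurations.

**Lemma 5.** There are regular configurations $q^\epsilon$ and lateral operators $H^\epsilon$ such that every eigenvalue of $H^\epsilon$ on $\mathcal W$ tends to infinity in modulus as $\epsilon\downarrow0$.

*Proof.* Take a point $q_*$ attaining the maximum that defines $m$. Orthonormalize $\xi(q_*),\dots,\Omega^{m-1}\xi(q_*)$ and complete to an orthonormal basis $e_1,\dots,e_d$. The numbers $\kappa_0=|\xi(q_*)|$ and $\kappa_l=\langle\Omega e_l,e_{l+1}\rangle$, $1\le l<m$, are nonzero. Both $\operatorname{span}(e_1,\dots,e_m)$ and its orthogonal complement are $\Omega$-invariant.

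Put $w_l=l$ for $l\le m$, and $w_l=m+(l-m)/d$ for $l>m$. For generic real $Y_{jl}$, with $Y_{j0}=1$, define
$$q_j^\epsilon=q_*+\sum_{l=1}^d\epsilon^{w_l}Y_{jl}e_l .$$
The views are affinely independent, and $\mu_{jk}=\epsilon\kappa_0(Y_{k1}-Y_{j1})+o(\epsilon)$. So $q^\epsilon$ is regular for small $\epsilon$.

Let $Z_{jl}=\kappa_{l-1}Y_{j,l-1}$ for $1\le l\le m$, and $Z_{jl}=0$ otherwise. Then
$$\epsilon^{1-w_l}\langle v_j,e_l\rangle\to Z_{jl},\qquad 1\le l\le d.\tag{10}$$
For $l>m$ this uses $\langle v_j,e_l\rangle=O(\epsilon^m)$ and $w_l<m+1$. Since $v_j\to\kappa_0e_1$, we identify $W_j$ with $\operatorname{span}(e_2,\dots,e_d)$ by projecting along $v_j$.

Together with $\xi$, the following fields form a basis of the rigid fields:
$$\eta_{a0}=e_a,\qquad \eta_{al}(p)=\epsilon^{-w_l}(e_ae_l^T-e_le_a^T)(p-q_*),\qquad 2\le a\le d,\quad 1\le l<a .$$
The weights increase strictly, so (10) gives
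$$[\eta_{al}(q_j^\epsilon)]\to Y_{jl}e_a,\qquad \epsilon[\eta_{al}'(q_i^\epsilon)]\to Z_{il}e_a,\qquad 0\le l<a.\tag{11}$$

For each $a$, put $r=a-1$ and $\bar m=\min\{m,r\}$. Then $r+1-\bar m\le\min\{\nu,r\}$. By Lemma 3, we can keep $r$ neighbors per agent so that Lemma 4(a) applies to a driven component. For a closed component, we prune $\mathcal F\setminus\{i_0\}$ for any $i_0$ and let $i_0$ keep any $r$ neighbors, so that Lemma 4(b) applies. Let $D^{(a)}$ be the resulting matrix. It satisfies
$$\sum_jD^{(a)}_{ij}Y_{jl}=Z_{il},\qquad 0\le l<a .$$

Thus $\bigoplus_aD^{(a)}$, acting coordinate by coordinate, solves the limit of the equations (6) for $\epsilon H$. The limiting vectors $(Y_{jl}e_a)_j$ are linearly independent on each view. We can therefore choose lateral operators with
$$\epsilon H^\epsilon\to\textstyle\bigoplus_aD^{(a)}.\tag{12}$$
For a driven component, the limit is invertible by Lemma 4(a). For a closed one, Lemma 4(b) makes it invertible modulo the vectors $(Y_{jl}e_a)_j$. By (11), these span the limit of the subspace factored out in $\mathcal W$. In both cases the eigenvalues of $\epsilon H^\epsilon$ on $\mathcal W$ stay away from zero. ∎

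Call $s\in\mathbb C$ a *fixed mode* at $q$ if it is an eigenvalue on $\mathcal W$ of every lateral operator.

**Lemma 6.** If $d\ge3$, there is no fixed mode at a generic $q$.

*Proof.* We show that generic fixed modes cannot depend on $q$, and then apply Lemma 5.

Over the field $\mathbb C(q)$, parametrize the solutions of (6) affinely by free gains. Expand $\det(s-H)$ on $\mathcal W$ as a polynomial in these gains. Let $\chi(s;q)\in\mathbb C(q)[s]$ be the monic greatest common divisor of its coefficients. By Bézout's identity, the roots of $\chi(\cdot;q)$ are exactly the fixed modes for generic $q$.

*The coefficients of $\chi$ are polynomials in $q$.* Near a regular complex configuration, there is a continuous choice of $H$. The roots of $\chi$, and hence its coefficients, are locally bounded there.

The irregular configurations have codimension at least two. Indeed, affine dependence of $d$ points in $\mathbb C^d$ has codimension two. Moreover, the polynomials $\mu_{jk}$ are pairwise nonproportional and irreducible: they are linear if $\Omega=0$, and otherwise their quadratic parts have rank at least four. So any two of them vanish together only in codimension two.

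A rational function that is not a polynomial is unbounded near the generic points of some hypersurface. Such points are regular, so no coefficient of $\chi$ has a pole.

*The coefficients are constant.* Take a generic $q$ and let $\tau\to\infty$. By scaling space, the lateral operators for $(\tau q,\Omega,b)$ are those for $(q,\Omega,b/\tau)$. If $\Omega\ne0$, then $q$ is also regular for $b=0$, so these operators can be chosen bounded. If $\Omega=0$, they are $1/\tau$ times the operators for $(q,0,b)$, and can again be chosen bounded. Thus the coefficients of $\chi$ are polynomials that are bounded along generic rays, and so are constant.

A root $s_0$ of $\chi$ is now a fixed mode at every generic $q$. By continuous extension of lateral operators, it is a fixed mode at every regular $q$. This contradicts Lemma 5, so $\chi=1$. ∎

**Lemma 7.** Let $q$ be generic. Suppose that $d\ge3$, or that $d=2$ and $\mathcal F$ is closed. Then there are real $H$ and $c_i$ such that $(H,c)$ is observable on $\mathcal W$, with $H$ invertible if $\mathcal F$ is driven.

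*Proof.* *Case $d\ge3$.* For distinct $j,k,l\in\mathcal S_i$, the functional $\ell_{jk}+\ell_{kl}+\ell_{lj}$ belongs to $\mathcal C_i$. It is nonzero on $W_j$ because $q_j,q_k,q_l$ are not collinear. We can therefore choose the $c_i$ so that $c\ne0$. We can also choose a basis of each $W_j$, $j\in\mathcal F$, none of whose vectors is annihilated by $\mathcal C_i$ for any $i$ with $j\in\mathcal S_i$.

List these basis vectors as $z_\rho$, with $z_\rho\in W_{i(\rho)}$. The lateral operators are
$$H=H^0+\sum_\rho z_\rho f_\rho,\qquad f_\rho\in\mathcal C_{i(\rho)} .$$
Consider the following polynomials in $s$ and $f=(f_\rho)$:
$$\Delta=\det(s-H),\qquad n_\rho=-\det\begin{pmatrix}s-H&z_\rho\\ c&0\end{pmatrix}=\Delta\cdot c(s-H)^{-1}z_\rho .$$
Column operations show that $n_\rho$ does not depend on $f_\rho$.

We claim that no $n_\rho$ vanishes identically. At least one does not, since $c\ne0$. Suppose $n_{\rho'}\not\equiv0$, and take $\rho\ne\rho'$ with $i(\rho)\in\mathcal S_{i(\rho')}$. Choose $\hat f\in\mathcal C_{i(\rho')}$ with $\hat fz_\rho\ne0$. The derivative of $c(s-H)^{-1}z_\rho$ with respect to $f_{\rho'}$ in the direction $\hat f$ is
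$$\big(c(s-H)^{-1}z_{\rho'}\big)\big(\hat f(s-H)^{-1}z_\rho\big)\not\equiv0 .$$
So $n_\rho\not\equiv0$, and strong connectivity proves the claim.

A common factor of all the $n_\rho$ is therefore independent of every $f_\rho$, and is a polynomial in $s$ alone. If it also divides $\Delta$, its roots are fixed modes, so it is constant by Lemma 6. By Gauss's lemma and Bézout's identity in $\mathbb R(f)[s]$, the polynomials $\Delta$ and $n_\rho$ have no common root for generic real $f$. An unobservable eigenvalue would be such a root. Lemma 6 also gives $\det H\ne0$ for generic $f$.

*Case $d=2$.* Here $\mathcal F$ is a cycle, $H$ is unique, and $c$ is proportional to $\sum_i\ell_{ii^-}$, where $i^-$ is the neighbor of $i$. Observability is a Zariski open condition on $q$, so it suffices to verify it at $q^\epsilon$. By (12), $\epsilon H^\epsilon\to D$, where
$$(Dy)_i=\kappa_0\frac{y_{i^-}-y_i}{Y_{i^-1}-Y_{i1}} .$$
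Evaluating $c$ on $x_j=y_je_2$ shows that $\epsilon^{1-w_2}c$ tends to a nonzero multiple of
$$c^0(y)=\sum_i(Y_{i^-2}-Y_{i2})(Dy)_i .$$

An eigenvector of $D$ is determined by one of its entries. Hence $D$ is cyclic, and so is the operator it induces modulo $\operatorname{span}(\mathbf 1,Y_{\cdot1})$. That operator has finitely many eigenlines. For a representative $y$ of any of them, $Dy$ is not constant, since otherwise $y\in\operatorname{span}(\mathbf 1,Y_{\cdot1})$. The coefficients $Y_{i^-2}-Y_{i2}$ form a generic vector of sum zero, so $c^0(y)\ne0$. The limiting pair is thus observable, and so is the pair at small $\epsilon$. ∎

We can now prove the main result, for an arbitrary graph.

**Theorem 1.** Let $d\ge2$ and $\xi\ne0$. If there are no targets, assume $\nu=1$. Consider the conditions:

- **(C1)** Every agent has at least $d-1$ neighbors.
- **(C2)** If $\mathcal T\ne\emptyset$, then $\mathcal V$ is $\nu$-anchored. If $\mathcal T=\emptyset$, then $\mathbb G$ has a directed spanning tree.

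For generic $q$, the following hold.

(i) Under (C1) and (C2), the pair $(q,\xi)$ is stabilizable by the law (4), with any prescribed exponential rate.

(ii) If $\nu=1$ or $d\le3$, then (C1) and (C2) are also necessary for stabilizability.

*Proof.* (i) By Lemma 3, we may assume that every agent has exactly $d-1$ neighbors. When $\mathcal T=\emptyset$, the root of the spanning tree keeps any $d-1$ of its neighbors.

The matrix $M$ is block triangular over the strongly connected components. When $\mathcal T=\emptyset$, the shape dynamics has linearization $M$ modulo the rigid displacements, and these restrict injectively to the closed component. So it suffices to place the spectrum of each block in $\operatorname{Re}s<-\lambda$, for a given $\lambda>0$. The closed block is taken modulo rigid displacements.

*Driven component, $d\ge3$.* Choose $H$ and $c$ by Lemma 7. Since $H$ is invertible, the pair $\big(\operatorname{diag}(H,0),(c\ \ 1)\big)$ is observable. Also $\pi B\mathbf 1>0$. We can therefore choose $k=(k_i)$ and $\gamma$ so that
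$$\begin{pmatrix}H&0\\0&0\end{pmatrix}+\begin{pmatrix}k\\-\gamma\,\pi B\mathbf 1\end{pmatrix}\begin{pmatrix}c&1\end{pmatrix}\tag{13}$$
has its spectrum in $\operatorname{Re}s<-\lambda$. This forces $\gamma\ne0$.

The polynomial $\det(L+\tau B)$ is nonzero for $\tau>0$, by irreducible diagonal dominance. Hence $L+\gamma B/g$ is invertible for large $g$, and (8) lets us use $(y,\sigma)$ as coordinates. In these coordinates,
$$\dot y=Hy+(k_i\sigma_i)_i,\qquad \dot\sigma=-gL\sigma-\gamma B\sigma-LPy+\Gamma\dot y+O(1/g).$$
Apply Lemma 2 with the projection $(y,\sigma)\mapsto(y,\mathbf 1\pi\sigma)$. With $\bar\sigma=\pi\sigma$, the limiting slow system is
$$\dot y=Hy+k\bar\sigma,\qquad \dot{\bar\sigma}=-\gamma(\pi B\mathbf 1)\bar\sigma+c\dot y .$$
In the variables $(y,\bar\sigma-cy)$, its matrix is (13). So a large $g$ suffices.

*Closed component.* Now $B=0$ and $\pi\sigma=cy$. Modulo rigid displacements, the state has coordinates $y\in\mathcal W$ and $\sigma^\perp=\sigma-\mathbf 1\pi\sigma\in\ker\pi$. To see this, note that $L$ maps onto $\ker\pi$, and its kernel corresponds to the rigid displacement $\xi(q)$. These coordinates do not depend on $g$, and
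$$\dot y=(H+kc)y+(k_i\sigma_i^\perp)_i,\qquad \dot\sigma^\perp=-gL\sigma^\perp+\text{terms independent of }g .$$
By Lemma 7, we can place the spectrum of $H+kc$ freely. Lemma 2 again shows that a large $g$ suffices.

*Driven component, $d=2$.* This is a single agent $i$ with neighbor $j$. Identify $\mathbb R^2$ with $\mathbb C$. When $x_j=0$, the kernel of the output $R_{ij}$ is spanned by $\mathrm i(q_i-q_j)$. Applying (5) to the rotation about $q_j$ gives
$$M_{ii}\big(\mathrm i(q_i-q_j)\big)=\mathrm iv_j.\tag{14}$$
For generic $q$ these two vectors are not parallel. The block is then observable from $R_{ij}$, and $K_i$ places its eigenvalues freely.

(ii) Suppose agent $i$ has at most $d-2$ neighbors. Its control is fixed by every rotation that fixes its relative positions, so it lies in their span. For generic $q$, the vector $v_i$ does not. This proves (C1).

Next, a set $\mathcal A$ with $\partial\mathcal A=\emptyset$ evolves autonomously, and $(\phi_\tau(q_i))_{i\in\mathcal A}$ is an equilibrium of its equations (1) for every $\tau$. With targets, this contradicts stabilizability. Without targets, a graph with no spanning tree has two disjoint nonempty such sets. Shifting one of them by $\phi_\tau$ permanently changes a distance between the two sets, because $\mu_{jk}\neq0$. This proves (C2) when $\nu=1$.

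The remaining case has $d=3$, $\Omega=0$ and a set $\mathcal A$ with $|\partial\mathcal A|=1$. The $3|\mathcal A|$ rows of $M$ belonging to $\mathcal A$ involve $3|\mathcal A|+3$ variables. By (5), they vanish on the three translations and on a rotation about an axis parallel to $b$. For generic $q$, these four displacements are independent on $\mathcal A\cup\partial\mathcal A$. So the rows are dependent and $M$ is singular, which rules out exponential stability. ∎

### D. Global convergence in the plane

We now return to the planar setting of [1]. Identify the plane with $\mathbb C$, so that $\xi(p)=\mathrm i\omega p+b$. The laws of this subsection are Lipschitz, apart from the law of the agent that circles a static target.

**Lemma 8.** Let $v\ne0$ and $w^*\notin[0,\infty)v$. There is a globally Lipschitz map $F:\mathbb C\to\mathbb C$, commuting with rotations, such that $w^*$ is a globally exponentially stable equilibrium of $\dot w=F(w)-v$.

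*Proof.* By rotating, reflecting, and scaling space and time, assume $v=1$ and $w^*=\alpha+\mathrm i\beta$, with $|w^*|=1$ and $\beta\ge0$. If $w^*=-1$, take $F(w)=-w$. Otherwise $\beta>0$. Put
$$\delta=\frac{1-\alpha}4,\qquad G=\frac7\delta,\qquad \alpha_1=\alpha+2\delta\in(0,1),\qquad r_1=1-\frac{2\delta}G>\frac12 .$$
Define $F(re^{\mathrm i\varphi})=(U(r)+\mathrm iV(r))e^{\mathrm i\varphi}$, where
$$U(r)=\begin{cases}\alpha_1r/r_1,&r\le r_1,\\ \alpha-G(r-1),&r\ge r_1,\end{cases}\qquad V(r)=-\min\Big\{2,\max\Big\{0,\ \beta+\frac{\beta G}\delta(r-1)\Big\}\Big\}.$$
In polar coordinates the system is
$$\dot r=U(r)-\cos\varphi,\qquad r\dot\varphi=V(r)+\sin\varphi .$$

*Equilibria.* An equilibrium requires $|U+\mathrm iV|=1$. While $V=0$, the point $U+\mathrm iV$ is inside the unit disc. As $r$ increases further, it follows a straight line until $V=-2$, crossing the unit circle only at $r=1$. Thus $w^*$ is the only equilibrium. Its Jacobian has trace $\alpha-G<0$ and determinant $G(4+3\alpha)>0$, so it is locally exponentially stable.

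*A trapping region.* Put $z=U(r)-\cos\varphi$. While $r\ge r_1$, we have $|\dot\varphi|\le6$ and $\dot z=-Gz+\dot\varphi\sin\varphi$. This gives two facts there.

1. If $z\le-\delta$, then $\dot z\ge1$.
2. If $z\ge-\delta$ and $\cos\varphi\ge\alpha_1$, then $U\ge\alpha+\delta$, so $V=0$ and $r<1$. Also $\cos\varphi\le\alpha_1+\delta=1-\delta$. Hence $\frac d{dt}\cos\varphi=-\sin^2\varphi/r\le-\delta$.

The set
$$\mathcal R=\{r\ge r_1,\ \cos\varphi\le\alpha_1,\ z\ge-\delta\}$$
is compact and simply connected. On its face $r=r_1$ we have $\dot r\ge0$. Together with the two facts, this makes $\mathcal R$ forward invariant.

Every solution enters $\mathcal R$. If it stays in $r\ge r_1$, this follows from the two facts. Otherwise it visits the disc $r<r_1$, where $\operatorname{Re}\dot w\le\alpha_1-1<0$. It must leave that disc, and at the exit point $z\ge0$, so the exit point is in $\mathcal R$.

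*Convergence.* In $\mathcal R$ the divergence is $U'+U/r\le2-G<0$. Bendixson's criterion excludes periodic orbits, and the Poincaré–Bendixson theorem gives $w\to w^*$. Global asymptotic stability and local exponential stability give a uniform exponential estimate on $r\le2$. For $r\ge2$ we have $\dot r\le-r$, which makes the estimate global. ∎

**Theorem 2.** Let $d=2$ with one target, labeled 0, and fix a spanning tree rooted at the target. Call a tree edge $(j,i)$ *good* if $v_j\ne0$ and $q_i-q_j\notin[0,\infty)v_j$. There are local laws, each using only the agent's parent, with the following properties.

(a) If all tree edges are good, then $q$ is a globally exponentially stable equilibrium of (1).

(b) Let the target be static at $q_0=0$, with $b=0$. Suppose its only child is agent 1, $q_1\ne0$, and all other tree edges are good. For every initial state with $p_1(0)\ne0$, there is an angle $\vartheta$ such that $p_i(t)-e^{\mathrm i(\omega t+\vartheta)}q_i\to0$ exponentially for all $i$.

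*Proof.* For a good edge $(j,i)$, take $F_i$ from Lemma 8 with $v=v_j$ and $w^*=q_i-q_j$. Set
$$u_i=F_i(p_i-p_j)+\mathrm i\omega(p_i-p_j).\tag{15}$$
With $x=\tilde p-q$, equation (1) becomes
$$\dot x_i=F_i(w^*+x_i-x_j)-v_j-\mathrm i\omega x_j.\tag{16}$$
The right side is globally Lipschitz, and the origin is globally exponentially stable when $x_j=0$. Grönwall's inequality gives constants $T,C$ with
$$|x_i(t+T)|\le\tfrac12|x_i(t)|+C\sup_{[t,t+T]}|x_j|,\tag{17}$$
and also a linear bound at intermediate times. Induction along the tree proves (a).

For (b), let $z=p_1-p_0$ and $u_1=(|q_1|/|z|-1+\mathrm i\omega)z$. Then $|z|\to|q_1|$ exponentially, and $\arg z$ grows at the exact rate $\omega$. Rotate $q$ by $\vartheta=\arg z(0)-\arg q_1$. Now $x_1\to0$ exponentially, and the same induction applies. ∎

The excluded direction is a real obstruction. If $q_i-q_j$ is a positive multiple of $v_j$, then (14) gives a positive eigenvalue for every $C^1$ law that uses only the tree.

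## IV. Sampled-data based control law in local frame

### A. Sampled-data-based control law

Suppose all agents sample at the times $nh$ and hold their velocities constant in between. They then travel along chords, so holding the continuous-time command can leave a steady error, as analyzed for circumnavigation in [18]. We remove this error with
$$\Psi_h=\frac1h\int_0^he^{s\Omega}\,ds,\qquad\text{for which}\quad \phi_h(p)=p+h\Psi_h\xi(p).$$
The laws are modified as follows.

- In (4), replace $v_i$ by $\Psi_hv_i$.
- Multiply the right side of (15) by $\Psi_h$, which in the plane is a complex number.
- In Theorem 2(b), let agent 1 hold the velocity that leads to the point its continuous-time law would reach after time $h$.

All three laws remain local.

### B. Analysis of convergence

**Theorem 3.** Under the hypotheses of Theorem 1(i), there is $h_0>0$ such that for $0<h<h_0$ the sampled formation is locally exponentially stable at the sampling instants. Under the hypotheses of Theorem 2, there is $h_0>0$, independent of the initial state, such that its conclusions hold at the sampling instants for $0<h<h_0$.

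*Proof.* Let $u^h$ be the modified law. In moving coordinates, one step is $\tilde p_i\mapsto\phi_{-h}(\tilde p_i+hu_i^h(\tilde p))$.

For (4), this map fixes $q$ and has Jacobian $I+hM+O(h^2)$ there. Since $M$ is Hurwitz, the spectral radius is less than one for small $h$. Without targets, the map descends to shapes and the same argument applies on the quotient.

For (15), let $f_i$ be the right side of (16). The step is exactly
$$x_i\mapsto x_i+he^{-\mathrm i\omega h}\Psi_hf_i(x_i,x_j).$$
This is an Euler step with relative error $O(h)$, for a globally Lipschitz field with $f_i(0,0)=0$. Over $\lceil T/h\rceil$ steps, the discrete Grönwall inequality gives (17) with $\frac12+O(h)$ in place of $\frac12$, uniformly in the state. In case (b), agent 1 follows its continuous trajectory exactly at the sampling instants. Induction along the tree completes the proof. ∎

## V. Examples

**A directed loop.** The simulations of [1] use seven agents on a directed loop, all measuring the target. For a static target and a pattern whose tree edges between agents are good, Theorem 2(b) shows that six of the seven target links can be removed. By Theorem 1, the loop alone, with no target, locally stabilizes a generic rotating pattern.

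**Pairs attached at one node.** In $\mathbb R^3$, start from two targets and add agents in pairs. The members of a pair measure each other and one common earlier node. At rest, the last pair can be turned freely about that node. Nevertheless, a generic shape is stabilizable for every motion with $\Omega\ne0$. It is not stabilizable in straight flight, even if all agents outside the last pair are allowed to measure every node.

**A strip of triangles.** In $\mathbb R^3$, start from two targets and let each agent measure the two preceding nodes. At rest, the strip folds along its edges. It is 2-anchored, so a generic shape is stabilizable for every nonzero steady motion. By (C1), no link can be spared.

## VI. Conclusions

For generic shapes and almost every steady motion, a spanning tree and $d-1$ neighbors per agent are necessary and sufficient for local exponential stabilization by memoryless local laws. With targets, reachability replaces the spanning tree, and the classification is complete for all nonzero steady motions in the plane and in space.

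For $\nu>1$, we have not treated teams without targets, and for $\nu>1$ with $d\ge4$ we have proved only sufficiency. The gains of Theorem 1 may be large, and we give no bound on the region of attraction. Collision avoidance is not addressed.
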